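\documentclass[10pt]{amsart}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathds{1}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\spn}{span}
\allowdisplaybreaks

\title[Quantum mean estimation and discrepancy]{\bf The worst-case error of uniform quantum mean estimation is the discrepancy, up to logarithmic factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A probability measure on a finite set is given by a quantum sampler and its inverse, and the integrals of all functions in a uniformly bounded class are to be estimated simultaneously. We prove that the optimal worst-case error after $n$ queries equals the worst-case discrepancy of the best $n$ points from the support of the measure, up to a factor $O((\log n)^7)$ which depends neither on the class nor on the size of the set. Only queries are counted. For Vapnik--Chervonenkis classes of fixed index $d \geq 2$ this gives the rate $n^{-1/2-1/(2d)}$ up to logarithms, and the exponent is optimal.
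\end{abstract}

\maketitle

\section{Introduction and statement of results} \label{sec:int}

Let $\F$ be a uniformly bounded class of real functions on a set $\X$; classes of sets are identified with classes of indicator functions. For a probability measure $\p$ we write $\p f = \int f \, d\p$, and for points $x_1, \dots, x_n \in \X$ we consider the discrepancy
\begin{equation} \label{disc}
D_n^{(\F,\p)}(x_1, \dots, x_n) = \sup_{f \in \F} \left| \frac{1}{n} \sum_{i=1}^n f(x_i) - \p f \right|.
\end{equation}
A class of sets is a \emph{VC class of index $d$} if the largest set which it shatters has $d$ elements, and $\F$ is a \emph{VC subgraph class of index $d$} if the sets $\{(x,t): t \leq f(x)\}$, $f \in \F$, form such a class. Aistleitner~\cite{ai} proved explicit large deviation inequalities for~\eqref{disc} for these classes, when the points are drawn independently from $\p$. He deduced that for a countable VC class of index $d$ there are $2576\, d (1+\ve) \ve^{-2}$ or fewer points of discrepancy at most $\ve$.\\

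Two different problems meet in this argument. The first is to \emph{estimate} all the numbers $\p f$ when $\p$ is unknown and can only be sampled. Here the worst-case error is at least of order $n^{-1/2}$, unless all functions in $\F$ are constant. The second is to \emph{approximate} a known measure by well-chosen points. Its worst-case error is
$$
D_n(\F) = \sup_{\p} ~ \min_{x_1, \dots, x_n \in \operatorname{supp} \p} D_n^{(\F,\p)}(x_1, \dots, x_n),
$$
where $\p$ runs through the finitely supported probability measures and points may be repeated. This is often much smaller than $n^{-1/2}$, and its rate of decay depends on the geometry of $\F$. We show that the difference between the two problems disappears, up to logarithms, if the sampler can be run on a quantum computer.\\

We use the standard model. Let $\p$ be a probability measure on a finite set $\X_0 \subset \X$. A \emph{sampler} for $\p$ is a unitary operator $U$ on $\mathbb{C}^{\X_0} \otimes \mathbb{C}^K$ such that
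$$
U |0\rangle = \sum_{x \in \X_0} \sqrt{\p(\{x\})} \, |x\rangle |\psi_x\rangle
$$
with some unit vectors $|\psi_x\rangle$. A \emph{query} is one application of $U$ or $U^{-1}$, possibly controlled. All other quantum and classical operations are free. Let $Q_n(\F)$ be the infimum of all $\ve$ with the following property: for every finite $\X_0 \subset \X$ and every $K$ there is an algorithm which, given any sampler for any $\p$ on $\X_0$, makes at most $n$ queries and returns numbers $(I_f)_{f \in \F}$ such that
$$
\Pr \left( \sup_{f \in \F} |I_f - \p f| > \ve \right) \leq \frac{1}{4}.
$$

For a single non-constant function $Q_n$ has order $1/n$; see~\cite{bhmt,hein,nw}. Up to logarithms the order is also known for several special classes. These include the singletons and all subsets of a finite set (van Apeldoorn~\cite{va}), the worst class of given cardinality (Huggins et al.~\cite{hug}), and the linear functionals on a Euclidean ball (Cornelissen, Hamoudi and Jerbi~\cite{chj}; see~\cite{cj} for $\ell_p$-norms). Integrals depending smoothly on a parameter are treated in~\cite{hein2,wie}. We are not aware of a result which determines $Q_n(\F)$ for a general class, or its worst possible rate for VC classes of a given index. Our main result is the following.

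\begin{theorem} \label{th1}
There is an absolute constant $C$ such that for every uniformly bounded class $\F$ and every $n \geq 2$
$$
\frac{D_n(\F)}{C \log n} \leq Q_n(\F) \leq C (\log n)^7 D_n(\F).
$$
\end{theorem}

Neither the size of $\X_0$ nor any dimension of $\F$ enters these bounds. In particular, taking for $\F$ the dual unit ball of a normed space and for $\X$ a bounded subset of the space, we obtain the query complexity of mean estimation in an arbitrary norm, up to logarithms in the error. For VC classes we get a quantum counterpart of the inequalities in~\cite{ai}.

\begin{corollary} \label{co1}
Let $\F$ be a VC class of sets, or a VC subgraph class of functions bounded by $1$, of index $d \geq 2$. For every finite $\X_0$, every $n \geq 2$ and every $x \geq 1$ there is an algorithm with at most $n$ queries such that for all $\p$ on $\X_0$
$$
\Pr \left( \sup_{f \in \F} |I_f - \p f| > C_d (\log n)^7 \left( \frac{x}{n} \right)^{\frac12 + \frac{1}{2d}} \right) \leq e^{-x},
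$$
where $C_d$ depends only on $d$.
\end{corollary}

We prove Theorem~\ref{th1} by comparing both quantities with a shattering parameter. For $k, n \geq 1$ put
$$
r_k = \sup_{x_0, \dots, x_k \in \X} ~ \min_{\substack{\sum c_i = 0 \\ \sum |c_i| = 1}} ~ \sup_{f \in \F} \left| \sum_{i=0}^k c_i f(x_i) \right|, \qquad \Delta_n = \max_{1 \leq k \leq n} k \, r_k.
$$
Thus $r_k$ measures how far $k+1$ points can be from having a Radon partition (compare~\cite{ik}). The sequence $r_k$ is non-increasing, so that $\Delta_n \leq \Delta_{jn} \leq j \Delta_n$ for all positive integers $j$.

\begin{theorem} \label{th2}
There is an absolute constant $C$ such that for every uniformly bounded class $\F$ and every $n \geq 2$
\begin{eqnarray}
\frac{\Delta_n}{2000\, n} ~\leq & Q_n(\F) & \leq~ C (\log n)^7 \, \frac{\Delta_n}{n}, \label{qb} \\
\frac{\Delta_n}{2n} ~\leq & D_n(\F) & \leq~ C (\log n) \, \frac{\Delta_n}{n}. \label{db}
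\end{eqnarray}
\end{theorem}

The estimate~\eqref{db} is auxiliary; for earlier relations between discrepancy, volume and shattering see~\cite{dntt,men,rv}. The main work lies in the upper bound in~\eqref{qb}. From classical samples we learn a control variate for the whole class which factors well through a Euclidean space. Its mean is found by a quantum algorithm, and the mean of the remainder by plain Monte Carlo. For a \emph{known} finite set of vectors, a factorization governed by their discrepancy is due to Dadush, Nikolov, Talwar and Tomczak-Jaegermann~\cite{dntt}, and related factorizations connect discrepancy with differential privacy~\cite{ntz}. The difficulty here is that the factorization has to be valid on points which have not been seen. This is the purpose of Lemmas~\ref{lemlin} and~\ref{lemround}.

\section{Applications to information-based complexity: low-discrepancy point sets for unknown measures} \label{sec:ibc}

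By Theorem~\ref{th1}, upper bounds from discrepancy theory yield quantum algorithms, and theorems on irregularities of distribution yield lower bounds for the number of queries. It is often convenient to work with the combinatorial discrepancy
$$
H_n(\F) = \max_{k \leq n} ~ \sup_{x_1, \dots, x_k \in \X} ~ \min_{\sigma \in \{-1,1\}^k} ~ \sup_{f \in \F} \left| \sum_{i=1}^k \sigma_i f(x_i) \right|.
$$
We have
\begin{equation} \label{herd}
\Delta_n \leq 2 H_n(\F).
\end{equation}
Indeed, among $k+1$ points choose two disjoint groups of $\lceil k/2 \rceil$ points and an optimal sign vector for each group. Some non-trivial linear combination of the two vectors has coordinate sum zero, and normalizing it gives $r_k \leq H_n(\F)/\lceil k/2 \rceil$ for $k \leq n$.\\

Let $\mathcal{H}_d$ be the class of half-spaces $\{x \in \R^d: x_d \leq b_0 + b_1 x_1 + \dots + b_{d-1} x_{d-1}\}$, and let $\mathcal{A}_d$ be the class of boxes $[0,t] \subset [0,1]^d$. Both are VC classes of index $d$.

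\begin{theorem} \label{th3}
Let $n \geq 2$ and $d \geq 2$. The following holds with an absolute constant $C$ and with positive constants $c_d, C_d$ depending only on $d$.
\begin{enumerate}
\item[(a)] For every uniformly bounded $\F$ and every finite $\X_0$ there is an algorithm which makes at most $n$ queries to a sampler for an unknown $\p$ on $\X_0$ and returns $x_1, \dots, x_n \in \X_0$ such that, with probability at least $3/4$,
$$
D_n^{(\F,\p)}(x_1, \dots, x_n) \leq C (\log n)^7 D_n(\F).
$$
\item[(b)] $c_d (\log n)^{-1} n^{-1/2-1/(2d)} \leq Q_n(\mathcal{H}_d) \leq C_d (\log n)^7 n^{-1/2-1/(2d)}$.
\item[(c)] $Q_n(\mathcal{A}_d) \leq C_d (\log n)^{d+13/2} \, n^{-1}$.
\end{enumerate}
\end{theorem}

\emph{Remark 1:} Part (b) shows that the exponent of $n$ in Corollary~\ref{co1} is optimal. For fixed $d \geq 2$ the hardest VC classes need $\ve^{-2d/(d+1)}$ queries, up to logarithms. By (c), a distribution function in fixed dimension needs only $\ve^{-1}$ queries, up to logarithms. With classical samples both problems have complexity of order $\ve^{-2}$.\\

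\emph{Remark 2:} Two recent preprints give lower bounds for distribution functions. Ullrich~\cite{ull} shows that $D_n(\mathcal{A}_d) \geq (\log n)^{d-1-o(1)}/n$ for $d \geq 3$, which implies $Q_n(\mathcal{A}_d) \geq (\log n)^{d-2-o(1)}/n$. Dick~\cite{dick} shows that a bound $C d^q \ve^{-p}$ for the inverse of the star-discrepancy, such as the one in~\cite{hnww}, must have $p \geq 2$. By Theorem~\ref{th1} the same then holds for the number of quantum queries.\\

\emph{Remark 3:} The restriction to points from the support in the definition of $D_n(\F)$ cannot be dropped: for linear functions on a convex set, the barycenter of $\p$ has discrepancy zero. We make no claim about running time, and we have not tried to optimize the powers of the logarithm or to compute $C$.\\

In Sections~\ref{sec:q} and~\ref{sec:cv} we assume that $\X = \X_0$ is finite and that $n \geq 2$, and we write $\Delta = \Delta_n$ and $L = \log n$. The letter $C$ denotes absolute constants, and $|\cdot|$ is the Euclidean norm. We fix $o \in \X$ and put
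$$
v(x) = \big( f(x) - f(o) \big)_{f \in \F}.
$$
Let $V$ be the span of these vectors, with the supremum norm $\|\cdot\|$. The task is to estimate $\p v \in V$. Note that $v(o) = 0$ and $\|v(x)\| \leq 2 r_1 \leq 2 \Delta$. By $\sigma_1, \sigma_2, \dots$ we denote independent random signs. A \emph{sample} is a point drawn independently from $\p$; it costs one query.

\section{A quantum estimator with independent errors} \label{sec:q}

We need one result on quantum circuits, the Hamiltonian simulation theorem of Low and Chuang~\cite{lc}; see also~\cite{gslw}. A unitary $W$ \emph{encodes} an operator $H$ if $H$ is the block of $W$ in which all auxiliary registers are in the state $|0\rangle$.

\begin{lemma}[\cite{gslw,lc}] \label{lemham}
Let $T \geq 0$ and $0 < \eta < 1/2$. There is a circuit with at most $C(T + \log(1/\eta))$ controlled applications of $W$ and $W^{-1}$ which, whenever $W$ encodes a Hermitian operator $H$, encodes an operator within distance $\eta$ of $e^{iTH}$.
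\end{lemma}

The next lemma combines known ideas: Jordan's gradient algorithm~\cite{jor}, its use for mean estimation~\cite{chj,hug}, and the random shift from~\cite{acgn}. We give the proof because we need the joint law of the errors.

\begin{lemma} \label{lemq}
Let $n$ exceed a suitable absolute constant, let $m \leq n^2$, and let $\phi: \X \to \R^m$ be a known map with $|\phi| \leq 1$. With $C n L^{3/2}$ queries one can produce a vector whose law is within total variation distance $1/20$ of the law of $\p \phi + Z$, where the coordinates of $Z$ are independent, symmetric and bounded by $48/n$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lemq}]
Put $\mu = \p \phi$ and $q = 2n+1$. Suppose first that we can prepare the product state
\begin{equation} \label{state}
q^{-m/2} \sum_{u \in \{-n, \dots, n\}^m} e^{i \langle u, \mu \rangle} |u\rangle.
\end{equation}
Choose $\theta$ uniformly in $[0,2\pi)^m$ and multiply $|u\rangle$ by $e^{i \langle u, \theta \rangle}$. Measure each of the $m$ registers in the Fourier basis, with outcomes $y_j \in (2\pi/q) \mathbb{Z}$, and regard $y_j - \theta_j$ as an estimate of $\mu_j$ on the circle $\R / 2\pi\mathbb{Z}$. The errors are independent and have the even density
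$$
\frac{\sin^2 (qz/2)}{2 \pi q \sin^2(z/2)} \leq \frac{\pi}{2 q z^2}, \qquad |z| \leq \pi.
$$
So each of them exceeds $16/n$ in absolute value with probability less than $1/4$. Repeat the experiment $R = \lceil 24 L \rceil$ times. For each $j$ select the first estimate which is within circular distance $32/n$ of more than half of the $R$ estimates, or the first estimate if there is no such one. This rule commutes with rotations and reflections, so the selected errors are again independent and symmetric. By Hoeffding's inequality each of them exceeds $48/n$ with probability at most $e^{-R/8} \leq n^{-3}$. Let $Z_j$ be the selected error if it is at most $48/n$ in absolute value, and $0$ otherwise. Since $|\mu_j| \leq 1$, the representatives of the selected estimates in $(-\pi,\pi]$ form the vector $\mu + Z$ with probability at least $1 - 1/n$.\\

It remains to approximate~\eqref{state}. Put $T = 4n \sqrt{L}$. Let $b(u,x) = \langle u, \phi(x) \rangle / T$ if this number lies in $[-1,1]$, and $b(u,x) = 0$ otherwise. For uniformly distributed $u$ and fixed $x$ the second case has probability at most $2 e^{-T^2/(2n^2)} = 2n^{-8}$, and always $|\langle u, \phi(x) \rangle| \leq n^2$. Hence $H_u = \p\, b(u,\cdot)$ satisfies
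\begin{equation} \label{trunc}
\E_u \, |T H_u - \langle u, \mu \rangle|^2 \leq 2 n^{-4}.
\end{equation}
Apply $U$, rotate an extra qubit by the angle $\arccos b(u,x)$, and apply $U^{-1}$. This unitary encodes the diagonal operator $H = \sum_u H_u |u\rangle \langle u|$. Apply the circuit of Lemma~\ref{lemham}, with $\eta = n^{-2}$, to the uniform superposition. By~\eqref{trunc} the result is within distance $C/n$ of~\eqref{state}. The $R$ repetitions need $CRT \leq C n L^{3/2}$ queries, and they change the law of the output by at most $CR/n$.
\end{proof}

By the contraction principle, for every linear map $B: \R^m \to V$ the vector $Z$ satisfies
\begin{equation} \label{bz}
\E \|BZ\| \leq \frac{48}{n} \, \ell(B), \qquad \textrm{where} \qquad \ell(B) = \E \|B(\sigma_1, \dots, \sigma_m)\|.
\end{equation}
So we look for an approximate factorization $v \approx B \phi$ with $|\phi| \leq 1$ and small $\ell(B)$.

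\section{Learning a control variate} \label{sec:cv}

For a map $\rho: \X \to V$ put $\Rad(\rho) = \E \| \sum_{i=1}^n \sigma_i \rho(\xi_i) \|$, where $\xi_1, \dots, \xi_n$ are new samples. If $\rho$ is random, then so is $\Rad(\rho)$. The usual contraction and symmetrization inequalities give
\begin{equation} \label{rad}
\Rad(\one_A \rho) \leq \Rad(\rho), \qquad \frac12 \, \E \Big\| \sum_{i=1}^n \big(\rho(\xi_i) - \p \rho\big) \Big\| \leq \Rad(\rho) \leq 5 \, \E \Big\| \sum_{i=1}^n \rho(\xi_i) \Big\|.
\end{equation}
For the last inequality one centers $\rho$ and uses $n \|\p \rho\| \leq \E \| \sum \rho(\xi_i) \|$.\\

We begin with a margin version of the $\ve$-net theorem of Haussler and Welzl~\cite{hw}. Results of this kind are known; see~\cite{ahmw,bct}.

\begin{lemma} \label{lemnet}
Let $1 \leq k \leq l \leq m$, and let $\xi_1, \dots, \xi_m$ be independent with an arbitrary distribution $\nu$ on $\X$. With probability at least $1 - (2em/k)^k 2^{-l}$, every $h \in V^*$ with $\|h\| \leq 1$ satisfies
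$$
\nu \left\{ x: ~ h(v(x)) > \max_{i \leq m} h(v(\xi_i)) + 2 r_k \right\} \leq \frac{2l}{m}.
$$
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lemnet}]
Draw $l$ further points. Call $J \subset \{1, \dots, m+l\}$ separated if there is an $h$ with $\|h\| \leq 1$ and $h(v(\xi_j)) > h(v(\xi_i)) + 2r_k$ for all $j \in J$, $i \notin J$. Any $k+1$ indices carry coefficients with $\sum c_i = 0$, $\sum |c_i| = 1$ and $\|\sum c_i v(\xi_i)\| \leq r_k$. No separated set cuts out $\{i: c_i > 0\}$ from these indices, because this would give $h(\sum c_i v(\xi_i)) > r_k$. By the Sauer--Shelah lemma there are at most $(2em/k)^k$ separated sets.

If the assertion fails with probability $p$, then each set of $l$ indices is separated with probability at least $p (2l/m)^l$. There are at least $(m/l)^l$ such sets. Hence $p \, 2^l \leq (2em/k)^k$.
\end{proof}

\begin{lemma} \label{lemspan}
Let $\xi_1, \dots, \xi_{2n}$ be independent with an arbitrary common distribution on $\X$. Then
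$$
\E \operatorname{dist} \Big( \sum_{i=n+1}^{2n} v(\xi_i), ~ \spn \{ v(\xi_1), \dots, v(\xi_n) \} \Big) \leq C L^2 \Delta.
$$
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lemspan}]
The distance is the maximum of $\sum_{i=1}^{2n} h(v(\xi_i))$ over all $h$ with $\|h\| \leq 1$ which vanish at the first $n$ vectors. By exchangeability we may fix the $2n$ points and replace the first half by a uniformly random set $S$ of $n$ indices. We generate $S$ by drawing $n$ indices with replacement and filling up at random.

For each $k \leq n$ apply Lemma~\ref{lemnet} to the empirical measure of the $2n$ points, with $m = n$ and $l = \lceil k \log_2 (2en) + 2 \log_2 n \rceil$; if $l > n$, its conclusion is trivial. With probability at least $1 - 1/n$ it follows that for every admissible $h$ and every $k \leq n$, at most $4l \leq CkL$ of the values $h(v(\xi_i))$ exceed $2 \Delta / k$. All values are at most $2\Delta$. So the $j$-th largest value is at most $C L \Delta / j$, and their sum is at most $C L^2 \Delta$. On the exceptional event the sum is at most $2n\Delta$.
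\end{proof}

Lemma~\ref{lemspan} approximates a \emph{sum} of $n$ new vectors by an element of a known space of low dimension. We have to distribute this approximation among the summands, by a rule which looks at one point at a time. The first term of the Hoeffding decomposition would do this, but it is a conditional expectation with respect to the unknown measure. We replace it by resampling from two observed sequences. The polynomial argument which controls the result is modelled on the proof of the logarithmic bound for the $K$-convexity constant; see~\cite[Chapter 2]{pis}.

\begin{lemma} \label{lemlin}
Let $Y \subset \X$ be given. From $3n$ samples one can construct a map $a: \X \to V$ which vanishes outside $Y$, takes values in the span of the vectors $v(\xi)$ of those samples $\xi$ which lie in $Y$, and satisfies
$$
\E \Rad(\one_Y v - a) \leq C L^4 \Delta.
$$
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lemlin}]
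Put $w = \one_Y v$, and let $V_0$ be the span of the values of $w$ at the first $n$ samples. For $z \in \X^n$ let $\Psi(z)$ be a point of $V_0$ closest to $\sum_i w(z_i)$, and put
$$
\Phi(z) = \sum_{i=1}^n w(z_i) - \Psi(z), \qquad \tau = \int \|\Phi\| \, d\p^n.
$$
Then $\|\Psi\| \leq 4n\Delta$. Lemma~\ref{lemspan}, applied after moving all mass outside $Y$ to the point $o$, gives $\E \tau \leq C L^2 \Delta$. From now on we condition on the first $n$ samples.\\

Let $\xi^1, \xi^2 \in \X^n$ be the remaining samples. Let $\xi^0 \in \X^n$ consist of $n$ further samples, which are used only in the analysis. For $\omega \in \{0,1,2\}^n$ write $\xi^\omega = (\xi_1^{\omega_1}, \dots, \xi_n^{\omega_n})$, and let $\xi^\omega[i \leftarrow x]$ be this sequence with the $i$-th entry replaced by $x$. Define
$$
\rho_i(x) = 2^{-n} \sum_{\omega \in \{1,2\}^n} \Big( \Phi(\xi^\omega[i \leftarrow x]) - \Phi(\xi^\omega) \Big), \qquad \rho = \frac1n \sum_{i=1}^n \rho_i, \qquad a = \one_Y (w - \rho).
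$$
These maps do not depend on $\xi^0$. Modulo $V_0$ we have $\rho_i(x) = w(x) - (w(\xi_i^1) + w(\xi_i^2))/2$, so $a$ takes values in the required space.\\

Put $p_0(t) = t$ and $p_1(t) = p_2(t) = (1-t)/2$. For a function $\varphi$ on $\X^n$ consider the random polynomial
$$
G_\varphi(t) = \sum_{\omega \in \{0,1,2\}^n} \varphi(\xi^\omega) \prod_{i=1}^n p_{\omega_i}(t).
$$
Every $\xi^\omega$ has distribution $\p^n$, and for $t \in [0,1]$ the weights form a probability vector. This and a differentiation give
\begin{equation} \label{G}
\E \|G_\Phi(t)\| \leq \tau \quad (0 \leq t \leq 1), \qquad G_\Phi'(0) = \sum_{i=1}^n \rho_i(\xi_i^0).
\end{equation}

We show that $G_\Phi$ is close to a polynomial of degree $O(L)$. Let $\varphi$ be real-valued with $|\varphi| \leq b$, and let $\varphi = \sum_{A \subset \{1, \dots, n\}} \varphi_A$ be its Hoeffding decomposition in $L^2(\p^n)$. Then $\E\, \varphi(\xi^\omega) \varphi(\xi^{\omega'})$ is the sum of $\|\varphi_A\|_2^2$ over all sets $A$ on which $\omega$ and $\omega'$ agree. Since $p_0 + p_1 + p_2 = 1$, for complex $t$ we obtain
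$$
\E |G_\varphi(t)|^2 = \sum_A \|\varphi_A\|_2^2 \left( |t|^2 + \tfrac12 |1-t|^2 \right)^{|A|}.
$$
The bracket equals $1$ on the circle $|3t-1| = 2$. Writing $G_\varphi(t) = \sum_k c_k ((3t-1)/2)^k$, Parseval's identity therefore shows that $\E |c_k| \leq b$ for all $k$. Apply this to the at most $n$ coordinates of $\Psi$ in an Auerbach basis of $V_0$. The sum $\sum_i w(z_i)$ contributes only a polynomial of degree one, so
$$
G_\Phi(t) = \sum_k C_k \left( \frac{3t-1}{2} \right)^k \qquad \textrm{with} \qquad \E \|C_k\| \leq 4 n^2 \Delta \quad (k \geq 2).
$$
On $[0,2/3]$ we have $|3t-1|/2 \leq 1/2$. Hence the terms with $k > J = \lceil 3 \log_2 n \rceil$ contribute at most $C \Delta$ in expected norm, both to $G_\Phi(t)$ on this interval and to $G_\Phi'(0)$. The other terms form a polynomial of degree at most $J$ with values in the normed space of $V$-valued random variables, with norm $\E\|\cdot\|$. By A.~Markov's inequality for polynomials, which extends to normed spaces by duality, its derivative at $0$ is at most $3J^2$ times its maximum on $[0,2/3]$. Now~\eqref{G} yields
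$$
\E \Big\| \sum_{i=1}^n \rho_i(\xi_i^0) \Big\| \leq C L^2 (\tau + \Delta).
$$
Averaging over the cyclic shifts of $\xi^0$, we get the same bound for $\E \| \sum_i \rho(\xi_i^0) \|$. Since $\one_Y v - a = \one_Y \rho$, the lemma follows from~\eqref{rad} and the bound for $\E \tau$.
\end{proof}

Next we factorize $v$ on a known finite set. The following lemma is a variant of the factorization theorem in~\cite{dntt}, with shattering in place of volume, and its proof uses the same two tools.

The first is Pisier's inequality~\cite[Chapter 2]{pis}. If $g$ is a standard Gaussian vector in $\R^m$ and $\psi$ is a measurable map from $\R^m$ to the unit ball of an $m$-dimensional normed space, then $h_y = \E (\psi(g) \langle g,y \rangle)$ satisfies $\E \|h_g\| \leq C (1 + \log m)$.

The second is restricted invertibility~\cite{ss}. If $\Pi$ is an orthogonal projection of rank $k \geq 1$ in $\R^M$, then $\Pi$ has a principal submatrix of size at least $k/8$ whose eigenvalues are all at least $k/(4M)$. (For $k \leq 3$ one takes the largest diagonal entry.)

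\begin{lemma} \label{lemfac}
For any $x_1, \dots, x_M \in \X$ there are $m \leq M$, a linear map $B: \R^m \to V$ and vectors $u_i \in \R^m$ such that
$$
v(x_i) = B u_i, \qquad \sum_{i=1}^M |u_i|^2 \leq M, \qquad \ell(B) \leq C (1 + \log M)^{5/2} \Delta_M.
$$
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lemfac}]
Write $v_i = v(x_i)$ and $\Lambda = 1 + \log M$. We may assume that $V_1 = \spn\{v_i\}$ has dimension $m \geq 1$. Among all isomorphisms $B: \R^m \to V_1$ with $\sum |B^{-1} v_i|^2 = M$ choose one which minimizes $\gamma = \E \|Bg\|$. The minimum exists, since $B^{-1}$ stays bounded and $\gamma \to \infty$ as $\|B\| \to \infty$. As $\ell(B) \leq \sqrt{\pi/2}\, \gamma$, it suffices to bound $\gamma$.

Put $u_i = B^{-1} v_i$ and $\Sigma = \sum_i u_i u_i^{\mathsf T}$. Let $\psi(g) \in V_1^*$ be the derivative of the norm at $Bg$, which exists almost surely, and define $h_y$ as above. By homogeneity $B$ minimizes $\E \|Bg\| \, (\sum |B^{-1} v_i|^2)^{1/2}$ among all isomorphisms. Differentiating along $B(\mathrm{Id} + t z y^{\mathsf T})$ at $t=0$ gives
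$$
h_y(Bz) = \frac{\gamma}{M} \langle \Sigma z, y \rangle, \qquad y, z \in \R^m.
$$
Let $\lambda_1 \geq \dots \geq \lambda_m$ be the eigenvalues of $\Sigma$. The covariance matrix of the Gaussian vector $(h_g(v_i))_{i \leq M}$ has the non-zero eigenvalues $\gamma^2 \lambda_j^3 / M^2$. Since $\sum \lambda_j = M$, there is a $k$ with $\lambda_k \geq M/(k \Lambda)$. The covariance matrix dominates $\gamma^2 \lambda_k^3 M^{-2} \Pi$ for a projection $\Pi$ of rank $k$. So there is a set $I$ with $|I| \geq k/8$ such that the covariance matrix of $(h_g(v_i))_{i \in I}$ dominates $s^2 \, \mathrm{Id}$, where
$$
s = \frac{\gamma}{2 k \Lambda^{3/2}}.
$$

On $\R^I$ consider the norm $\|y\|_I = \min \{ \|h\|: h \in V_1^*, ~ h(v_i) = y_i \textrm{ for } i \in I \}$. Jensen's inequality, used twice, and Pisier's inequality give
$$
s \sqrt{2/\pi} ~ \E \|(\sigma_i)_{i \in I}\|_I \leq \E \|(h_g(v_i))_{i \in I}\|_I \leq \E \|h_g\| \leq C \Lambda.
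$$
Hence more than half of the sign vectors have norm at most $1/t$, where $t = s/(C \Lambda)$. By the Sauer--Shelah lemma they shatter a set $J \subset I$ with $|J| \geq |I|/2$. Thus $\| \sum_{i \in J} c_i v_i \| \geq t \sum_{i \in J} |c_i|$ for all real $c_i$. This implies $t \leq r_{|J|-1}$ if $|J| \geq 2$, and $t \leq 2r_1$ if $|J| = 1$. In both cases $|J| \, t \leq 2 \Delta_M$, and therefore $\gamma \leq C \Lambda^{5/2} \Delta_M$.
\end{proof}

The map $a$ from Lemma~\ref{lemlin} has rank at most $3n$. This allows us to extend a factorization from $O(n)$ samples to a large part of $Y$. We use the matrix Chernoff inequality~\cite{tro} in the following form. If $X_i$ are independent positive semi-definite $m \times m$ matrices with $\sum \E X_i = H$ and $X_i \preceq \beta H$, then $\sum X_i \succeq H/2$ with probability at least $1 - m e^{-1/(8\beta)}$.

\begin{lemma} \label{lemround}
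Let $Y \subset \X$ be given. From $99n$ samples one can construct a set $A \subset Y$, a map $\phi: \X \to \R^m$ with $m \leq 192 n$ and $|\phi| \leq \one_A$, and a linear map $B: \R^m \to V$ such that
$$
\E\, \p(Y \setminus A) \leq \tfrac12 \p(Y), \qquad \E\, \ell(B) \leq C L^{9/2} \Delta, \qquad \E \Rad(\one_A v - B \phi) \leq C L^4 \Delta.
$$
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lemround}]
Take $a$ from Lemma~\ref{lemlin}. Its values span a space of dimension $m_0 \leq 3n$, and $\E m_0 \leq 3n \p(Y)$. We identify this space with $\R^{m_0}$ and write $\mathbf{a}(x) = a(x) a(x)^{\mathsf T}$. Let $N = 48n$, draw new samples $\zeta_1, \dots, \zeta_{2N}$, and put
$$
G_1 = \sum_{i=1}^N \mathbf{a}(\zeta_i), \qquad G = \sum_{i=1}^{2N} \mathbf{a}(\zeta_i), \qquad A_1 = \{x: ~ \mathbf{a}(x) \preceq G_1\}, \qquad \Gamma = \p(\one_{A_1} \mathbf{a}).
$$
For any vectors $y_0, \dots, y_N \in \R^{m_0}$ the leverages $y_j^{\mathsf T} (\sum_i y_i y_i^{\mathsf T})^{+} y_j$ have sum at most $m_0$. A vector of leverage at most $1/2$ satisfies $y_j y_j^{\mathsf T} \preceq \sum_{i \neq j} y_i y_i^{\mathsf T}$. By exchangeability,
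\begin{equation} \label{lev}
\E\, \p(\X \setminus A_1) \leq \frac{2 \, \E m_0}{N+1} \leq \frac{\p(Y)}{8}.
\end{equation}
Put $\lambda = 16 \log(24n) \leq N$. Given $a$ and $G_1$, the matrices $X_i = \one_{A_1}(\zeta_i) \mathbf{a}(\zeta_i) + \lambda G_1/N$, $N < i \leq 2N$, satisfy the assumptions of the matrix Chernoff inequality with $H = N \Gamma + \lambda G_1$ and $\beta = 2/\lambda$. Their sum is dominated by $\lambda G$. So with probability at least $7/8$
\begin{equation} \label{cov}
\Gamma \preceq \frac{2 \lambda}{N} \, G.
\end{equation}

Let $I = \{i \leq 2N: \zeta_i \in Y\}$ and $M = |I|$. Lemma~\ref{lemfac} gives $v(\zeta_i) = B_0 u_i$ for $i \in I$, with $\sum |u_i|^2 \leq M$ and $\ell(B_0) \leq C L^{5/2} \Delta$. (If $M = 0$, all maps below are zero.) Define
$$
B_1(u,c) = B_0 u - \sum_{i \in I} c_i \big( v(\zeta_i) - a(\zeta_i) \big), \qquad c \in \R^I.
$$
Splitting the $2N$ samples into $96$ groups of size $n$, we see that
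$$
\E\, \ell(B_1) \leq C L^{5/2} \Delta + 96 \, \E \Rad(\one_Y v - a) \leq C L^4 \Delta.
$$
For $y$ in the range of $B_1$ let $B_1^+ y$ be the preimage of least Euclidean norm; it depends linearly on $y$. We have $a(\zeta_i) = B_1(u_i,e_i)$ for $i \in I$, and $a(\zeta_i) = 0$ otherwise. Hence $\sum_{i \leq 2N} |B_1^+ a(\zeta_i)|^2 \leq 2M$. For $x \in A_1$ the vector $a(x)$ lies in the span of the $a(\zeta_i)$, and~\eqref{cov} implies
$$
\p \big( \one_{A_1} |B_1^+ a|^2 \big) \leq \frac{4 \lambda M}{N}.
$$
Now set
$$
A = \big\{ x \in Y \cap A_1: ~ |B_1^+ a(x)|^2 \leq 32 \lambda \big\}, \qquad \phi = \frac{\one_A B_1^+ a}{\sqrt{32 \lambda}}, \qquad B = \sqrt{32 \lambda} \, B_1.
$$
If~\eqref{cov} holds, then $\p((Y \cap A_1) \setminus A) \leq M/(8N)$, and $\E M = 2N \p(Y)$. Adding~\eqref{lev} and the contribution of the event that~\eqref{cov} fails, we get $\E\, \p(Y \setminus A) \leq (\frac14 + \frac18 + \frac18) \p(Y)$. The bound for $\ell(B)$ follows from that for $\ell(B_1)$. Finally $\one_A v - B \phi = \one_A (\one_Y v - a)$, so the last assertion follows from~\eqref{rad} and Lemma~\ref{lemlin}.
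\end{proof}

Iteration gives a control variate on all of $\X$.

\begin{proposition} \label{prop}
From $C n L$ samples one can construct a map $\phi: \X \to \R^m$ with $m \leq C n L$ and $|\phi| \leq 1$, and a linear map $B: \R^m \to V$, such that
$$
\E\, \ell(B) \leq C L^{11/2} \Delta, \qquad \E \Rad(v - B \phi) \leq C L^5 \Delta.
$$
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $Y_0 = \X$ and $J = \lceil \log_2 n \rceil$. For $j = 1, \dots, J$ apply Lemma~\ref{lemround} to $Y_{j-1}$ with new samples. Call the result $A_j, \phi_j, B_j$, and put $Y_j = Y_{j-1} \setminus A_j$. Let $\phi = (\phi_1, \dots, \phi_J)$ and $B(y_1, \dots, y_J) = \sum_j B_j y_j$. The sets $A_j$ are disjoint, so $|\phi| \leq 1$. Moreover $\ell(B) \leq \sum_j \ell(B_j)$ and
$$
v - B \phi = \one_{Y_J} v + \sum_{j=1}^J \big( \one_{A_j} v - B_j \phi_j \big).
$$
Since $\E\, \p(Y_J) \leq 1/n$, we have $\E \Rad(\one_{Y_J} v) \leq 2 \Delta$. It remains to add the bounds from Lemma~\ref{lemround}.
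\end{proof}

\section{Proof of Theorems~\ref{th1},~\ref{th2} and~\ref{th3}}

Theorem~\ref{th1} is an immediate consequence of Theorem~\ref{th2}.

\begin{proof}[Proof of Theorem~\ref{th2}]
\emph{The upper bound in~\eqref{qb}.} Restricting $\F$ to $\X_0$ does not increase $\Delta_n$, so we may use the preceding sections. Let $n$ be large. Construct $\phi$ and $B$ by Proposition~\ref{prop}, let $\hat\mu$ be the estimate of $\p \phi$ from Lemma~\ref{lemq}, draw new samples $\xi_1, \dots, \xi_n$, and estimate $\p v$ by
$$
B \hat\mu + \frac1n \sum_{i=1}^n (v - B \phi)(\xi_i).
$$
If $\hat\mu$ is replaced by $\p \phi + Z$, then by~\eqref{bz} and~\eqref{rad} the expected error is at most
$$
\frac{48}{n} \, \E\, \ell(B) + \frac{2}{n} \, \E \Rad(v - B \phi) \leq C (\log n)^{11/2} \, \frac{\Delta_n}{n}.
$$
So the actual error is at most ten times this bound with probability at least $1 - \frac{1}{10} - \frac{1}{20}$. The number of queries is at most $C_1 n (\log n)^{3/2}$, with an absolute constant $C_1 \geq 1$. Given a large budget of $n'$ queries, we take $n = \lfloor n' / (C_1 (\log n')^{3/2}) \rfloor$ and obtain the error $C (\log n')^7 \Delta_{n'}/n'$. For bounded $n'$ the estimate $I_f = f(o)$, whose error is at most $2r_1$, is sufficient.\\

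\emph{The lower bound in~\eqref{qb}.} We use Ambainis's adversary method~\cite{amb}; a similar bound for estimation in total variation is in~\cite{va}. Let $k \leq n$ and $0 < r < r_k$. Choose $x_0, \dots, x_k$ such that
\begin{equation} \label{shat}
\sup_{f \in \F} \Big| \sum_i c_i f(x_i) \Big| \geq r \sum_i |c_i| \qquad \textrm{whenever} \quad \sum_i c_i = 0.
\end{equation}
These points are distinct. Put $l = \lceil k/2 \rceil$, and choose an odd $s$ such that $N = ls$ lies between $80n$ and $82n$. Consider the matrices $z \in \{0,1\}^{l \times s}$ in which every row $j$ has $(s + b_j)/2$ ones, with $b_j = b_j(z) \in \{-1,1\}$. Let $\p_z$ be the uniform distribution on the list of the $N$ points $x_{2j-2+z_{ji}}$. A sampler for $\p_z$ is obtained by preparing the uniform superposition of the positions $(j,i)$, reading the bit $z_{ji}$, and writing down the point. Thus a query to this sampler costs one query to $z$.

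Suppose that an algorithm with $n$ queries has error at most $\ve = lr/(12N)$ with probability at least $3/4$. The measure $\p_z$ depends only on $b(z)$. If two vectors $b$ differ in $h$ places, then by~\eqref{shat} the corresponding measures differ by at least $2hr/N$ in the supremum over $\F$. So if the algorithm succeeds, the vector $\hat b$ whose measure is closest to the output has at most $l/12$ wrong entries. For every $z$ and a uniformly random $j$ we therefore have $\Pr(\hat b_j \neq b_j) \leq 1/4 + 1/12 = 1/3$.

Choose $z$ and $j$ uniformly, choose $i$ uniformly among the $(s+1)/2$ positions of the majority bit in row $j$, and let $z'$ arise from $z$ by flipping $z_{ji}$. The joint law is symmetric in $z$ and $z'$, and $b_j(z') = -b_j(z)$. Given $z$, each position $(j,i)$ has probability at most $2/N$. We defer all measurements to the end, and let $\psi_z$ and $\psi_{z'}$ be the current states of the algorithm on the two inputs, with the same classical random choices. If $\Pi$ is the projection onto the query position $(j,i)$, then one query changes $\langle \psi_z, \psi_{z'} \rangle$ by at most
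$$
2 \|\Pi \psi_z\| \, \|\Pi \psi_{z'}\| \leq \|\Pi \psi_z\|^2 + \|\Pi \psi_{z'}\|^2,
$$
which has expectation at most $4/N$. Hence at the end $\E |\langle \psi_z, \psi_{z'} \rangle| \geq 1 - 4n/N \geq 0.95$. On the other hand, let $p$ and $p'$ be the probabilities that $\hat b_j$ is wrong on the two inputs. Then
$$
|\langle \psi_z, \psi_{z'} \rangle| \leq \sqrt{p(1-p')} + \sqrt{p'(1-p)}.
$$
Since $\E p = \E p' \leq 1/3$, the Cauchy--Schwarz inequality bounds the expectation of the right-hand side by $2\sqrt{2}/3 < 0.95$. This contradiction shows that $Q_n(\F) \geq lr/(12N) \geq kr/(2000\,n)$.\\

\emph{The lower bound in~\eqref{db}.} With the same points, let $\p$ give the mass $1/(2n)$ to each of $x_0, \dots, x_{2l-1}$, and in addition the mass $(n-l)/n$ to $x_0$. Any empirical measure of $n$ points from the support differs from $\p$ by at least $1/(2n)$ at each of the $2l$ atoms. By~\eqref{shat} its discrepancy is at least $lr/n \geq kr/(2n)$.\\

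\emph{The upper bound in~\eqref{db}.} We may assume that $\X$ is the support of $\p$. Let $\mu$ be a non-negative measure on $\X$ whose total mass $M$ is an integer with $128 \leq M \leq n$, and put $k = \lfloor M/128 \rfloor$. Apply Lemma~\ref{lemnet} to $\mu/M$ with $l = 8k$ and $m = 32k$. Since $64e < 2^8$, there is a set $S$ with $|S| \leq M/4$ such that
$$
\mu \left\{ x: ~ h(v(x)) \leq \max_{y \in S} h(v(y)) + 2r_k \right\} \geq \frac{M}{2} \qquad \textrm{whenever} \quad \|h\| \leq 1.
$$
So for each such $h$ there are non-negative measures $\nu \leq \mu$ and $\nu'$ of mass $M/2$, with $\nu'$ supported on $S$, such that $h(\nu v - \nu' v) \leq M r_k$. By the minimax theorem one pair works for all $h$, that is,
$$
\|\nu v - \nu' v\| \leq M r_k \leq 256 \Delta_n.
$$
Replace $\mu$ by $\mu - \nu + \nu'$, and set aside the integer parts of the atoms of $\nu'$. They have total mass at least $M/2 - |S| \geq M/4$. What remains is a non-negative measure of integer mass at most $3M/4$.

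Starting from $\mu = n \p$, we reach a mass below $128$ after at most $C \log n$ steps. We move this mass to a single point, at a cost of at most $256 r_1$. The result is an integer-valued measure of mass $n$, whose integral of $v$ differs from $n \p v$ by at most $C (\log n) \Delta_n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co1}]
For a VC class of sets of index $d \geq 2$, Matou\v{s}ek~\cite{mat} proved that $H_n(\F) \leq C_d n^{1/2-1/(2d)}$. By~\eqref{herd} and~\eqref{qb}, for $m \geq 2$ there is an algorithm with $m$ queries whose error is at most $\ve_m = C_d (\log m)^7 m^{-1/2-1/(2d)}$ with probability at least $3/4$. For a VC subgraph class we apply this to the subgraphs and to the product of $\p$ with the uniform distribution on the midpoints of $m$ equal subintervals of $[-1,1]$. The measure of the subgraph of $f$ is then within $1/(2m)$ of $(1 + \p f)/2$, so the same bound holds with a larger $C_d$.

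Run the algorithm $R = \lceil 8x \rceil$ times with $m = \lfloor n/R \rfloor$, and return an output which is within $2 \ve_m$ of more than half of the outputs. By Hoeffding's inequality, with probability at least $1 - e^{-x}$ more than half of the runs succeed. Then such an output exists and has error at most $3\ve_m$. If $m < 2$, the estimate $I_f = 0$ is sufficient.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
For (a), run the algorithm from the proof of~\eqref{qb}, and return the $n$ points of $\X_0$ whose averages are closest to $(I_f)_{f \in \F}$. If the error of the algorithm is at most $\ve$, their discrepancy is at most $2\ve + D_n(\F)$. Now use~\eqref{db}.

The upper bound in (b) is contained in the proof of Corollary~\ref{co1}. By Alexander's theorem~\cite{alex}, any $n$ points in $[0,1]^d$ have half-space discrepancy at least $c_d n^{-1/2-1/(2d)}$ with respect to Lebesgue measure. By perturbation and passing to complements, the half-spaces in $\mathcal{H}_d$ give the same supremum. Since Lebesgue measure on the cube is a limit of finitely supported measures, uniformly over half-spaces, we get $D_n(\mathcal{H}_d) \geq c_d n^{-1/2-1/(2d)}$. Now apply Theorem~\ref{th1}.

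Part (c) follows from~\eqref{qb},~\eqref{herd} and Nikolov's bound $H_n(\mathcal{A}_d) \leq C_d (\log n)^{d-1/2}$ from~\cite{nik}.
\end{proof}

\end{document}
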